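\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\leqlt}{\mathrel{\triangleleft}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\flush}{\mathsf{flush}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\kw}[1]{\textbf{#1}}

\title{MITL Translation via Clock Queues and a Short Proof of the
Liveness Theorem for Safe Generalized Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
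\maketitle

\begin{abstract}
Generalized timed automata (GTA) extend timed automata with future clocks,
which predict the time to a later event. Akshay, Gastin, Govind and Srivathsan
based a model checking procedure for Metric Interval Temporal Logic (MITL) on
two theorems: a translation of pointwise MITL to safe GTA, and a liveness
theorem that turns cycles of the zone graph into infinite runs. We give short,
self-contained proofs of both.

In our translation, a greedy rule marks a sparse set of witnesses, and a queue
of future clocks predicts the next few marks. Over non-Zeno timed words, and
with clock renamings, every formula gets a safe unambiguous transducer with a
single state. For an until with interval $[b,c]$, where $0<b<c<\infty$, the
transducer is a five-line program with $2k+3$ clocks, for
$k=\lceil b/(c-b)\rceil$. Without renamings it has $2k+1$ states, where the
original construction has $O(k^2)$.

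The liveness theorem concerns safe GTA without renamings, and cycles on which
every future clock is released or may be $-\infty$. We derive it from a
compactness property of difference constraints. The proof needs no
bisimulation, and uses only one of the two simulation hypotheses of the
original statement.
\end{abstract}

\section{Introduction}

Model checking a linear-time specification usually takes two steps: the
formula is turned into an automaton, and an automaton is searched for an
accepting infinite run. For Metric Interval Temporal Logic (MITL), this
approach goes back to Alur, Feder and Henzinger~\cite{AFH96}. We consider the
pointwise semantics, in which formulae are evaluated at the events of a timed
word. The difficult modality is $p\U_{[b,c]}q$ with $0<b<c<\infty$. Arbitrarily
many events may be waiting for a witness $q$, each in its own time window,
while the automaton has a fixed number of clocks.

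Akshay, Gastin, Govind and Srivathsan~\cite{AGGS24} carried out both steps with
\emph{generalized timed automata} (GTA)~\cite{AGGJS23}. Besides ordinary
clocks, these have \emph{future clocks}, which start at a guessed non-positive
value and increase up to $0$. Future clocks give an exponential saving in
states over the translation of MightyL~\cite{MightyL}. They also complicate the
search for infinite runs, because GTA need not have a finite time-abstract
bisimulation~\cite{GRS14,AGGS24}. Accordingly, \cite{AGGS24} has two main
theorems, one for the translation and one for liveness.

Both proofs take some effort. The transducer for until opens a pair of
predictions whenever the current position needs one. It must then deal with
predictions that designate the same event, and with events that close one
prediction and open another. The liveness proof introduces two equivalences on
valuations, shows that one is a bisimulation, and passes from the other to it
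by modifying a run, with a case analysis on diagonal guards.

We replace both arguments. In summary:
\begin{itemize}
\item Over non-Zeno words, every MITL formula is computed by a safe transducer
with renamings that has one state and exactly one run on each input
(Theorem~\ref{thm:translation}). The idea is to select witnesses without
looking at the positions that need them. For $p\U_{[b,c]}q$, we skip a witness
if the next one comes less than $c-b$ after the last one we kept. The remaining
witnesses are sparse, and they still meet every window that contained a
witness. So it suffices to predict a fixed number of them at all times.

\item In a safe GTA without renamings, an infinite path is executable from a
zone as soon as all its finite prefixes are, provided each future clock is
released infinitely often or stays at $-\infty$
(Proposition~\ref{prop:compact}). The idea is that safety lets us eliminate the
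future clocks from the constraints of the path, leaving difference constraints
on a non-decreasing sequence of times. The liveness theorem of~\cite{AGGS24}
follows in a few lines (Theorem~\ref{thm:liveness}).
\end{itemize}

Several other approaches have appeared since~\cite{AGGS24}.
TEMPORA~\cite{Tempora} refines and implements the GTA method, and uses
non-Zenoness to obtain a smaller automaton for until. Its treatment of
two-sided intervals still handles coinciding witnesses by cases; see the
account in~\cite[Section~3]{BSV26}. MightyPPL~\cite{MightyPPL} produces
ordinary timed automata. It draws on a connection with Pnueli modalities that
counts the witnesses followed by a long gap, and it distributes merged
obligations over component automata. Bouyer, Srivathsan and
Vishwanath~\cite{BSV26} give a satisfiability procedure designed for
simplicity. It tracks obligations for until and for its dual, bounds their
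number by merging and elimination rules, and uses identifiers to express
acceptance. Our construction has no obligations to merge, no dual operator and
a trivial acceptance condition. For the liveness theorem, we know of no proof
other than the original one.

We reuse a number of known ideas. That a non-singular interval needs only
boundedly many witnesses per time unit is the insight of~\cite{AFH96}, and our
marking rule is the usual greedy way of thinning a cover by intervals. A queue
of length one is essentially an event-predicting clock~\cite{AFH99}, encoded as
in~\cite{AGGJS23}. Shifting clocks and composing transducers appear
in~\cite{MNP05,MNP06,AGGS24}. The compactness lemma combines the observation
behind regions~\cite{AD94} with the classical embedding of a countable order
into the reals. The backward iteration of a cycle in
Theorem~\ref{thm:liveness} is the one used in~\cite{AGGS24}.

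\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:liveness} proves
the liveness theorem and Section~\ref{sec:mitl} the translation theorem. These
two sections are independent.

\section{Preliminaries}\label{sec:prelim}

We follow the definitions of~\cite{AGGJS23,AGGS24}. The finite set of clocks
$X=X_F\uplus X_H$ consists of \emph{future} and \emph{history} clocks. A
\emph{valuation} $v$ gives each future clock a value in $[-\infty,0]$, each
history clock a value in $[0,+\infty]$, and the special clock $0$ the value
$0$. An \emph{atomic constraint} has the form $y-x\leqlt c$, with
$x,y\in X\cup\{0\}$, ${\leqlt}\in\{<,\le\}$ and
$c\in\mathbb{Z}\cup\{-\infty,+\infty\}$. It holds in $v$ if
$v(y)+(-v(x))\leqlt c$. Here a sum is $+\infty$ if one of its terms is
$+\infty$, and otherwise it is $-\infty$ if one of its terms is $-\infty$. A
\emph{guard} is a finite conjunction of atomic constraints.

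\paragraph{GTA syntax.}
A GTA has finitely many states, some of which are accepting, and some of which
are initial and carry an initial guard. It has finitely many transitions, each
labelled by a letter and a \emph{program}. A program is a finite sequence of
instructions of three kinds: a guard, a change $[R]$ with $R\subseteq X$, or a
renaming $[\theta]$ with $\theta$ a permutation of $X$ that preserves $X_F$.

\paragraph{GTA semantics.}
A configuration is a pair $(q,v)$ of a state and a valuation. A delay
$\delta\ge0$ adds $\delta$ to all clocks of $X$, and is allowed if no future
clock becomes positive. A transition executes its program in zero time. A guard
blocks unless it holds. A change $[R]$ \emph{resets} the history clocks of $R$
to $0$, and \emph{releases} the future clocks of $R$ to arbitrary values in
$[-\infty,0]$. A renaming replaces $v$ by $v\circ\theta$.

A \emph{path} is a finite or infinite sequence of consecutive transitions. A
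\emph{run} over it takes these transitions in order, with a delay before each.
The path is \emph{executable} from $v$ if some run over it starts with
valuation $v$. It is executable from a set of valuations if it is executable
from some member of the set. An infinite run is \emph{accepting} if it visits
accepting states infinitely often, and \emph{non-Zeno} if the sum of its delays
diverges.

\begin{definition}[Safe GTA~\cite{AGGJS23,AGGS24}]
Let $X_D$ be the set of clocks that occur in a constraint $y-x\leqlt c$ of the
automaton with $x,y\in X_F$. The GTA is \emph{safe} if its programs release a
clock $x\in X_D$ only after testing its current value with $x=0$ or
$x=-\infty$, its renamings preserve $X_D$, and its initial guards set every
history clock to $0$ or $+\infty$.
\end{definition}

\paragraph{Zones and simulations.}
A \emph{zone} is the set of valuations that satisfy a guard. The zone graph has
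an edge $(q,Z)\xrightarrow{t}(q',Z')$ when $t$ leads from $q$ to $q'$, and $Z'$
consists of the valuations obtained from $Z$ by taking $t$ and then a delay.
This notation extends to finite paths.

\begin{definition}[Simulation~\cite{AGGS24}]\label{def:sim}
A \emph{simulation} is a preorder $\preceq$, relating configurations with the
same state, such that whenever $(q,v)\preceq(q,v')$:
\begin{enumerate}
\item each delay from $(q,v)$ is matched by some delay from $(q,v')$, and each
transition by the same transition, so that the resulting configurations are
again related by $\preceq$;
\item every future clock that is $-\infty$ in $v$ is $-\infty$ in $v'$.
\end{enumerate}
We write $(q,Z)\preceq(q,Z')$ if each $v\in Z$ has some $v'\in Z'$ with
$(q,v)\preceq(q,v')$.
\end{definition}

\section{Liveness for GTA}\label{sec:liveness}

Throughout this section the automaton is safe and has no renamings. These are
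the standing assumptions under which the liveness theorem is stated
in~\cite{AGGS24}.

\paragraph{Overview of the proof.}
It is easy to see that a cycle of the zone graph can be repeated any finite
number of times, from a valuation that depends on this number. The problem is
to repeat it forever. We write down all conditions on an infinite run as one
system of \emph{difference constraints}, that is, inequalities $u-u'\leqlt c$
between real variables, with $c\in\mathbb{Z}$. Every finite part of this system
has a solution. We first identify systems for which this is enough, and then
use safety to bring ours into that form.

\paragraph{Compactness for non-decreasing sequences.}
We write $\lfloor\alpha\rfloor$ and $\{\alpha\}$ for the integer and fractional
parts of a real number $\alpha$.

\begin{lemma}\label{lem:compact}
Let $C$ be a set of difference constraints over $u_0,u_1,\dots$ whose constants
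lie in $[-M,M]$ for some $M\in\mathbb{N}$, and which contains $u_i\le u_{i+1}$
for all $i$. If every finite subset of $C$ has a solution, then $C$ has a
solution.
\end{lemma}

\begin{proof}
Let $s_\ell$ solve the finitely many constraints that mention only
$u_0,\dots,u_\ell$. Translate it so that $s_\ell(u_0)=0$, and shorten to $M+1$
every longer gap between consecutive variables. For $i<j$, the difference
$u_j-u_i$ is either unchanged, or exceeds $M$ both before and after. So
$s_\ell$ is still a solution, and now $0\le s_\ell(u_i)\le(M+1)i$.

For fixed $i$ and $j$, the integer $\lfloor s_\ell(u_i)\rfloor$ and the sign of
$\{s_\ell(u_i)\}-\{s_\ell(u_j)\}$ take finitely many values. By diagonal
extraction, pass to a subsequence along which each of them is eventually
constant. Let $n_j$ be the eventual value of $\lfloor s_\ell(u_j)\rfloor$, and
put
\[
D_j=\bigl\{\,i \bigm| \text{eventually }\{s_\ell(u_i)\}<\{s_\ell(u_j)\}\,\bigr\},
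\qquad
s(u_j)=n_j+\sum_{i\in D_j}2^{-i-1}.
\]
The sum is less than $1$, as $j\notin D_j$. If $i\in D_j$, then
$D_i\subsetneq D_j$. If the fractional parts of $u_i$ and $u_j$ are eventually
equal, then $D_i=D_j$. Hence, on any two variables, $s$ has the same integer
parts and the same order of fractional parts as $s_\ell$ for large $\ell$.
These data determine the truth of a difference constraint, so $s$ solves $C$.
\end{proof}

\paragraph{From finite runs to an infinite run.}
The next statement applies to arbitrary paths, periodic or not.

\begin{proposition}\label{prop:compact}
Let $\pi=t_1t_2\cdots$ be an infinite path of a safe GTA without renamings, and
let $Y$ be a zone. Assume that each future clock is either released infinitely
often in $\pi$, or is never released and equals $-\infty$ throughout $Y$. If
every finite prefix of $\pi$ is executable from $Y$, then so is $\pi$.
\end{proposition}

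\begin{proof}
\emph{Runs as solutions.} If a clock has value $\alpha$ at time $\tau$, call
$\tau-\alpha$ its \emph{date}. Delays do not change the dates of the clocks in
$X$. A run over $\pi$ is described by the following variables: its starting
time $\tau_0$, the time $\tau_i$ of each $t_i$, the initial date of each clock,
and the date chosen at each release. A reset in $t_i$ gives the date $\tau_i$,
and the date of the clock $0$ is the current time. Thus $\pi$ determines which
variable $o_x$ is the date of a clock $x$ at each step. For finite dates, the
constraint $y-x\leqlt c$ reads $o_x-o_y\leqlt c$.

An assignment describes a run from $Y$ exactly when it satisfies the following
conditions: $\tau_i\le\tau_{i+1}$ for all $i$; the constraints of $Y$ at the
start; the guards along $\pi$; and $x\le0$ for $x\in X_F$ and $x\ge0$ for
$x\in X_H$, at the start and before and after each instruction.

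For each $\ell$, choose a run $\rho_\ell$ from $Y$ over $t_1\cdots t_\ell$. By
diagonal extraction, pass to a subsequence in which each date is eventually
always finite or eventually always infinite, and in which the initial dates of
the history clocks always come in the same order. Fix the eventually infinite
dates to be infinite, and let all other variables range over $\mathbb{R}$. A
condition involving an infinite date or constant no longer depends on the real
variables. It is true, because it holds in $\rho_\ell$ for large $\ell$. The
other conditions form a set $C$ of difference constraints with bounded
constants, each of which holds in $\rho_\ell$ for large $\ell$. It remains to
solve $C$.

\emph{Eliminating the future clocks.} Call a real variable a \emph{future date}
if it is an initial or released date of a future clock. By assumption, a future
date $o$ is overwritten by a release in some $t_i$, so it occurs in finitely
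many constraints. If its clock is in $X_D$, then by safety $C$ contains
$o=\tau_i$, and we substitute $\tau_i$ for $o$. After these substitutions, two
future dates occur together only in constraints that come from $Y$.

We remove the other future dates by Fourier--Motzkin elimination. To eliminate
$o$, we replace the constraints on $o$ by the sums of all pairs
$u-o\leqlt c$ and $o-u'\leqlt' c'$ among them, with $u,u'\ne o$. A sum is
strict if one of its terms is. The new constraints follow from the old ones, so
each holds in $\rho_\ell$ for large $\ell$. Conversely, they say that the
finitely many lower and upper bounds on $o$ are compatible, so any solution
extends to $o$. (A constraint $o-o\leqlt c$ holds in some $\rho_\ell$, hence
always.)

First eliminate the initial future dates, one after another. This changes
finitely many constraints, none of which contains a non-initial future date.
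Every constraint now contains at most one future date. So all the remaining
ones can be eliminated simultaneously, which at most doubles the bound on the
constants.

\emph{Applying compactness.} List the remaining variables as $u_0,u_1,\dots$:
first the finite initial dates of the history clocks, in their common order,
and then $\tau_0,\tau_1,\dots$. Add the constraints $u_i\le u_{i+1}$. The
constants are bounded, and every finite set of constraints holds in $\rho_\ell$
for large $\ell$. Lemma~\ref{lem:compact} gives a solution, and it extends to a
solution of $C$.
\end{proof}

\begin{remark}
Safety cannot be dropped. With future clocks $x$ and $y$, consider a loop
labelled $[x];\ x-y=1;\ [y];\ y-x=0$, a variant of the counter decrement
of~\cite{AGGJS23}. It requires $y$ to be finite and adds $1$ to it. It can be
taken $\ell$ times from $y=-\ell$, but never infinitely often.
\end{remark}

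\paragraph{Cycles in the zone graph.}
We need one fact about zones. It is obtained in~\cite{AGGS24} from distance
graphs, but can be checked directly.

\begin{lemma}\label{lem:infty}
Let $Z$ be a non-empty zone and $R\subseteq X_F$. If each clock of $R$ is
$-\infty$ in some valuation of $Z$, then all of them are $-\infty$ in a single
valuation of $Z$.
\end{lemma}

\begin{proof}
Given $v,v'\in Z$, let $N$ be the set of clocks that are $-\infty$ in $v'$, and
obtain $v''$ from $v$ by setting the clocks of $N$ to $-\infty$. Let
$x,y\in X\cup\{0\}$. If $x\in N$, then $v''(y)-v''(x)=+\infty=v'(y)-v'(x)$. If
$x\notin N$, then $v''(y)-v''(x)\le v(y)-v(x)$. So $v''$ satisfies every
constraint of $Z$. Apply this step once for each clock of $R$.
\end{proof}

\begin{theorem}[Liveness]\label{thm:liveness}
Consider a safe GTA without renamings and a simulation $\preceq$. Let
$(q,Z)\xrightarrow{\sigma}(q,Z')$, where $\sigma$ is a non-empty finite path
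and $Z,Z'$ are non-empty zones with $(q,Z)\preceq(q,Z')$. Assume that every
future clock is released in $\sigma$ or is $-\infty$ in some valuation of $Z'$.
Then $\sigma^\omega$ is executable from some $v\in Z$.
\end{theorem}

\begin{proof}
Let $R$ be the set of future clocks not released in $\sigma$. Let
$Y\subseteq Z$ and $Y'\subseteq Z'$ be the zones obtained by requiring
$x=-\infty$ for all $x\in R$. By Lemma~\ref{lem:infty}, $Y'$ is non-empty, so
$\sigma^0$ is executable from $Y'$.

Suppose that $\sigma^\ell$ is executable from $u\in Y'$. The valuation $u$ is
reached along $\sigma$ from some $v\in Z$, and $v\in Y$ because $\sigma$
releases no clock of $R$. So $\sigma^{\ell+1}$ is executable from $Y$. Choose
$v'\in Z'$ with $(q,v)\preceq(q,v')$. By Definition~\ref{def:sim}, $v'$ lies in
$Y'$ and $\sigma^{\ell+1}$ is executable from $v'$. By induction, every power
of $\sigma$ is executable from $Y$. Proposition~\ref{prop:compact} now applies
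to $\sigma^\omega$ and $Y$.
\end{proof}

The statement in~\cite{AGGS24} also assumes $(q,Z')\preceq(q,Z)$, which we did
not use. As there, the theorem provides an infinite run, and non-Zenoness has
to be enforced separately in the automaton. The liveness algorithm built on the
theorem is unchanged.

\section{Translating MITL to GTA}\label{sec:mitl}

MITL formulae over a finite set $\mathsf{Prop}$ of propositions are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X_I\varphi
\mid \varphi\U_I\varphi ,
\]
where $p\in\mathsf{Prop}$, and $I\subseteq\mathbb{R}_{\ge0}$ is $[0,0]$ or an
interval with endpoints $b<c$ in $\mathbb{N}\cup\{\infty\}$. Each finite
endpoint may be open or closed. A \emph{timed word} is a sequence
$w=(a_0,\tau_0)(a_1,\tau_1)\cdots$ of letters and timestamps, with
$0\le\tau_0\le\tau_1\le\cdots$. As in~\cite{AGGS24}, timed words are non-Zeno:
the timestamps diverge. Formulae are evaluated on words with letters
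$a_i\subseteq\mathsf{Prop}$. The Boolean connectives have their usual meaning,
and
\begin{itemize}
\item $(w,i)\models p$ if $p\in a_i$;
\item $(w,i)\models\X_I\varphi$ if $(w,i+1)\models\varphi$ and
$\tau_{i+1}-\tau_i\in I$;
\item $(w,i)\models\varphi\U_I\psi$ if, for some $j\ge i$ with
$\tau_j-\tau_i\in I$, the formula $\psi$ holds at $j$ and $\varphi$ holds at
$i,\dots,j-1$.
\end{itemize}

\subsection{Generalized timed transducers}

A \emph{generalized timed transducer} (GTT) is a GTA with an output on each
transition. A run \emph{on} $w$ starts at time $0$ in an initial state, with a
valuation that satisfies the initial guard, and reads each $a_i$ at time
$\tau_i$. We say that a GTT $\Tt$ \emph{computes} $\varphi$ if it has exactly
one run on every timed word $w$, and this run is accepting and outputs at each
position $i$ the truth value of $\varphi$ at $(w,i)$. In the terms
of~\cite{AGGS24}, $\Tt$ is then unambiguous, hence functional, and
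$\sem{\Tt}=\sem{\varphi}$.

Call a GTT \emph{simple} if it has a single state, both initial and accepting,
no constraint compares two future clocks, and the initial guard just sets the
history clocks to $+\infty$. Renamings are allowed. A simple GTT is safe, with
$X_D=\emptyset$.

We describe simple GTTs by programs with conditionals. Each input letter and
each outcome of the tests gives one transition. Only two kinds of test will
occur. The first asks whether $-x$, for a future clock $x$, is below, inside or
above $I$, where $+\infty$ counts as above every interval. The second asks
whether $z-x<d$ or $z-x\ge d$, for a history clock $z$ and an integer $d$; the
latter outcome is the constraint $x-z\le-d$. In both cases the outcomes are
guards that partition the set of valuations.

\subsection{The compositional approach}

As in~\cite{AGGS24}, it is enough to treat one operator at a time. The
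transducer of an operator reads the truth values $p,q$ of its arguments.

\begin{proposition}\label{prop:operators}
Each of the formulae $p$, $\neg p$, $p\wedge q$, $\X_I q$ and $p\U_I q$ is
computed by an effectively given simple GTT.
\end{proposition}

The first three need no clocks, since the output is a function of the current
letter. The last two are treated in Section~\ref{sec:operators}.

\begin{theorem}[Translation]\label{thm:translation}
For every MITL formula $\varphi$, one can construct a safe one-state GTT
$\Tt_\varphi$, with renamings, that computes $\varphi$ on non-Zeno timed words.
\end{theorem}

\begin{proof}
For each subformula, take a copy of the transducer of its outermost operator or
proposition, with fresh clocks. A transition of $\Tt_\varphi$ on a letter $a$
selects one transition in each copy, such that the copies for propositions read
$a$ and every other copy reads the outputs of its arguments. It executes the
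selected programs in sequence, and its output is that of the copy for
$\varphi$. The initial guard is the conjunction of the initial guards. This GTT
is simple.

Since the copies share no clocks, a run of $\Tt_\varphi$ on $w$ is a family of
runs of the copies, with the timestamps of $w$, each reading $w$ or the outputs
of its arguments. By induction on subformulae, there is exactly one such
family, and each copy outputs the truth values of its subformula.
\end{proof}

\begin{corollary}
For every MITL formula $\varphi$, one can construct a safe two-state GTA, with
renamings, that accepts a non-Zeno timed word $w$ if and only if
$(w,0)\models\varphi$.
\end{corollary}

\begin{proof}
Add a new state to $\Tt_\varphi$ and make it the only initial state, with the
same initial guard. Connect it to the old state by copies of the transitions
with output $1$. Then forget the outputs.
\end{proof}

\subsection{Translation of Next and Until operators}\label{sec:operators}

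\paragraph{Clock queues.}
A \emph{queue} is a tuple $\vec y=(y_1,\dots,y_n)$ of future clocks that is
changed only by the two programs
\[
\pop(\vec y):\quad y_1=0;\ [y_1];\ [\theta]
\qquad\qquad
\flush(\vec y):\quad \bigwedge_{m=1}^{n} y_m=-\infty;\ [y_1,\dots,y_n].
\]
Here $\theta$ is the rotation that moves the value of $y_{m+1}$ to $y_m$ for
$m<n$, and the newly released value to $y_n$. A single future clock is a queue
of length one. The following lemma verifies all the guesses in our translation.

\begin{lemma}\label{lem:queue}
Prescribe a finite sequence of pops and flushes of $\vec y$ at each position of
a non-Zeno timed word. There is exactly one choice of initial and released
values for which all these operations and all delays succeed. With this choice,
the following holds between operations, for each $m\le n$:
\begin{quote}
if there is an $m$-th next pop and no flush comes before it, then $-y_m$ is the
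time remaining until that pop; otherwise $y_m=-\infty$.
\end{quote}
\end{lemma}

\begin{proof}
Follow the value currently in $y_m$. It grows with time and moves one place
forward at each pop, until the $m$-th pop or the first flush. If the $m$-th pop
comes first, the value must be $0$ at that moment. If a flush comes first, it
must be $-\infty$. If neither ever occurs, the value stays in the queue while
time diverges. As it cannot become positive, it must again be $-\infty$. This
proves the stated property, and with it uniqueness.

Conversely, choose the initial and released values as the property dictates.
Delays, pops and flushes then preserve the property, and it ensures that all
tests succeed and that no clock becomes positive.
\end{proof}

\paragraph{Next operator.}
For $\X_I q$ we use one future clock $x$ and the program
\begin{center}
(\kw{if} $q$ \kw{then} $\pop(x)$);\quad $\flush(x)$;\quad
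\kw{output} $1$ iff $-x\in I$.
\end{center}
The input prescribes the operations, so Lemma~\ref{lem:queue} gives a unique
run. After the flush at position $i$, the value $-x$ is $\tau_{i+1}-\tau_i$ if
$q$ holds at $i+1$, and $+\infty$ otherwise. The output is therefore correct.

\paragraph{Until operator with $0\in I$.}
A \emph{witness for $i$} is a position $j\ge i$ such that $q$ holds at $j$ and
$p$ holds at $i,\dots,j-1$. Thus $p\U_I q$ holds at $i$ if and only if some
witness $j$ for $i$ has $\tau_j-\tau_i\in I$. When $0\in I$, it suffices to
look at the first witness. We use the program
\begin{center}
\kw{output} $1$ iff $-x\in I$;\quad (\kw{if} $q$ \kw{then} $\pop(x)$);\quad
(\kw{if} $\neg p$ \kw{then} $\flush(x)$).
\end{center}
On arrival at position $i$, the coming pops that are not preceded by a flush
are exactly those at the witnesses for $i$. By Lemma~\ref{lem:queue} there is a
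unique run, and in it $-x$ is the time to the first witness, or $+\infty$ if
there is none. So the output is correct.

\paragraph{Until operator with $0\notin I$.}
Let $b<c$ be the endpoints of $I$. Put $d=c-b$ if $c$ is finite, and $d=b+1$
otherwise. In both cases $d$ is a positive integer and $I$ has length at least
$d$. Let $k$ be the least natural number such that $kd$ is not below $I$, and
let $n=2k+1$. We keep the clock $x$, and add a queue $\vec y$ of length $n$ and
a history clock $z$, initially $+\infty$. The transducer is given in
Figure~\ref{fig:until}.

\begin{figure}[ht]
\centering
\fbox{\begin{tabular}{rl}
1 & \kw{output} $1$ iff $-y_m\in I$ for some $m\le n$\\
2 & \kw{if} $q$ \kw{then}\\
3 & \qquad $\pop(x)$\\
4 & \qquad \kw{if} $z-x\ge d$ \kw{then} $\bigl(\pop(\vec y);\ [z]\bigr)$\\
5 & \kw{if} $\neg p$ \kw{then} $\bigl(\flush(x);\ \flush(\vec y)\bigr)$
\end{tabular}}
\caption{The one-state transducer for $p\U_I q$ when $0\notin I$.}
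\label{fig:until}
\end{figure}

This transducer has exactly one run on each timed word. Indeed, the input
prescribes the operations on $x$, so Lemma~\ref{lem:queue} determines $x$. By
induction on positions, this determines $z$ and the outcomes of the test in
line~4. The operations on $\vec y$ are then prescribed too, and
Lemma~\ref{lem:queue} determines $\vec y$. These values do form a run, since
line~1 never blocks.

Call a position \emph{marked} if $\vec y$ is popped there. For example, let
$d=1$, let $p$ hold everywhere, and let $q$ occur at times
$1.0$, $1.3$, $1.8$, $2.2$, $2.4$ and $3.9$ only. The marks are at times $1.0$,
$1.8$, $2.4$ and $3.9$. The event at $1.3$ is skipped because $1.8-1.0<1$, and
the event at $2.2$ because $2.4-1.8<1$.

\begin{lemma}\label{lem:marks}
Fix a position $i$, and let $r_1<r_2<\cdots$ be the marked witnesses for $i$.
\begin{enumerate}
\item If $r_{m+2}$ exists, then $\tau_{r_{m+2}}-\tau_{r_m}\ge d$.
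\item If some witness $j$ for $i$ has $\tau_j-\tau_i\in I$, then so does some
marked witness for $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that every $q$-position between $i$ and a witness is itself a witness. For
a witness $j$, let $j^+$ be the next witness for $i$, and let $j^-$ be the last
marked position of the word before $j$. The clock $z$ is reset exactly at the
marks. Together with Lemma~\ref{lem:queue}, this shows that the quantity tested
in line~4 at position $j$ is
\[
z-x=(\tau_j-\tau_{j^-})+(\tau_{j^+}-\tau_j)=\tau_{j^+}-\tau_{j^-},
\]
or $+\infty$ if $j^+$ or $j^-$ does not exist.

For (1), take $j=r_{m+1}$. Then $j^-=r_m$ and $j^+\le r_{m+2}$, and
$\tau_{j^+}-\tau_{j^-}\ge d$ because $j$ is marked.

For (2), we may assume that $j$ is unmarked, so that $r=j^-$ exists. Follow the
witnesses $j,j^+,j^{++},\dots$. As long as they are unmarked, each has a
successor whose timestamp is less than $\tau_r+d$. Since time diverges, we
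reach a marked witness $r'$, and $\tau_r\le\tau_j\le\tau_{r'}<\tau_r+d$. The
interval $\tau_i+I$ contains $\tau_j$ and has length at least $d$, so it
contains $\tau_{r'}$ or $\tau_r$. In the first case we are done. In the second,
$0\notin I$ gives $\tau_r>\tau_i$. Hence $i<r<j$, and $r$ is a marked witness
for $i$.
\end{proof}

We can now check the output. By Lemma~\ref{lem:queue}, on arrival at position
$i$ we have $-y_m=\tau_{r_m}-\tau_i$ for each $m\le n$ such that $r_m$ exists,
and $y_m=-\infty$ for the other $m\le n$. So output $1$ implies that
$p\U_I q$ holds at $i$. Conversely, suppose that $p\U_I q$ holds at $i$. By
Lemma~\ref{lem:marks}(2), $\tau_{r_m}-\tau_i\in I$ for some $m$. If $m\le n$,
the output is $1$. If $m>n=2k+1$, then Lemma~\ref{lem:marks}(1) gives
\[
kd\;\le\;\tau_{r_n}-\tau_{r_1}\;\le\;\tau_{r_n}-\tau_i\;\le\;\tau_{r_m}-\tau_i .
\]
As $kd$ is not below $I$, we get $-y_n\in I$, and the output is again $1$. This
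completes the proof of Proposition~\ref{prop:operators}, and hence of
Theorem~\ref{thm:translation}.\qed

\paragraph{Complexity and comparison with the original construction.}
The transducer of Figure~\ref{fig:until} has $2k+3$ clocks. By
Lemma~\ref{lem:queue} we have $-y_1\le\dots\le-y_n$, so line~1 only needs to
find the first of these values that is not below $I$, and test whether it lies
in $I$. This gives $2n+1$ outcomes, and $O(k)$ transitions in all. The only
renaming is the rotation of $\vec y$. To remove it, we store in the state which
of the $n$ clocks is currently the head of the queue.

For $I=[b,c]$ with $0<b<c<\infty$ we have $k=\lceil b/(c-b)\rceil$, and the two
constructions compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & states & states without renamings & clocks\\
\hline
Construction of~\cite{AGGS24} & at most $6(k+1)$ & $O(k^2)$ & $2k+4$\\
Figure~\ref{fig:until} & $1$ & $2k+1$ & $2k+3$\\
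\hline
\end{tabular}
\end{center}
In particular, the exponential saving in states over~\cite{MightyL} is
retained. For a bounded left-open interval, $k=\lfloor b/(c-b)\rfloor+1$. For
an unbounded interval with $0\notin I$ we have $k=1$, so our uniform treatment
uses five clocks where~\cite{AGGS24} uses two. We also use a history clock and
the diagonal test $z-x\ge d$, both permitted in safe GTA, whereas the original
construction has only future clocks. As with any explicit product, the number
of transitions of $\Tt_\varphi$ may be exponential in the number of
subformulae.

\section{Conclusion}

We have reproved the two main theorems of~\cite{AGGS24}. The translation rests
on one invariant for clock queues and one greedy rule for selecting witnesses.
The liveness theorem rests on eliminating the future clocks along a path, after
which compactness applies.

The one-state transducers keep their information in clocks, so they need not
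have smaller zone graphs. Whether they help in practice is open, and could be
tested by implementing Figure~\ref{fig:until} in a tool such as
TEMPORA~\cite{Tempora}.

\end{document}
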